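\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{url}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZF}{{\mathbb Z}_4}
\newcommand{\EE}{\mathop{\mathbb E}}
\newcommand{\card}[1]{\lvert #1 \rvert}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Upper bounds on the size of better-than-linear \\
$\ZF$-codes near the Plotkin bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a $\ZF$-linear code whose Gray image is a better-than-linear $(n,2^m,d)$ code with $d\leq 2^{m-1}$ satisfies $n-2d\geq m-O(\log m)$. The Preparata codes attain this bound up to the error term. In particular, each value of $n-2d$ occurs for only finitely many such codes.

In the range $d\leq 2^{m-2}$, the largest possible sizes for $n-2d\leq 2$ and $n-2d\leq 4$ are shown to be $2^8$ and $2^{12}$. They are attained by the first two extended dualized Kerdock codes. As a by-product, we find a series of binary linear codes whose minimum distance exceeds that of every comparable $\ZF$-linear code by a power of the length.
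\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} \cite{KWZ} Kiermaier, Wassermann and Zwanzger prove that the $(1988,2^{12},992)$ Gray image of the extended dualized Kerdock code $\hat{\mathcal K}^*_6$ from \cite{KZ} is \emph{better-than-linear} (\emph{BTL}): no binary linear code of the same length and size reaches its minimum distance. They also list the $\ZF$-linear codes then known to have this property. The list consists of the Preparata series and eleven individual codes.

Call $s=n-2d$ the \emph{excess} of a binary $(n,2^m,d)$ code. Seven of the eleven codes, among them $\hat{\mathcal K}^*_4$ and $\hat{\mathcal K}^*_6$, have excess $2$ or $4$, which places them just outside the Plotkin range. Is the supply of such codes unlimited, and how large can a BTL code of given excess be? We answer this for $d\leq 2^{m-1}$, a condition satisfied by every code on the list and by every code with $n<2^m$.

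\begin{theorem}\label{thm:main}
Let $C$ be a $\ZF$-linear code whose Gray image is a BTL $(n,2^m,d)$ code with $d\leq 2^{m-1}$, and let $s=n-2d$. Then $s\geq 0$ and
\[
 2^m\leq 2^s(s+2)^{726}.
\]
In particular, $s\geq m-726\log_2(m+2)$, and there are only finitely many such codes for each $s$.
\end{theorem}

We have not tried to optimize the exponent $726$. The factor $2^s$ is best possible, since the Preparata codes are BTL \cite{BT} and have size $2^{s+12}/(s+12)^2$. For the two smallest positive values of the excess we get exact answers in a narrower range, which still contains the whole list.

\begin{theorem}\label{thm:small}
Let $C$ be a $\ZF$-linear code whose Gray image is a BTL $(n,2^m,d)$ code with $d\leq 2^{m-2}$. If $n-2d\leq 2$ then $m\leq 8$, and if $n-2d\leq 4$ then $m\leq 12$. Equality is attained by $\hat{\mathcal K}^*_4$ and $\hat{\mathcal K}^*_6$, respectively.
\end{theorem}

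As a by-product, linear codes can be far better than all $\ZF$-linear ones. For $1\leq u<m$, the MacDonald code \cite{MacDonald} is a binary linear $[2^m-2^u,m,2^{m-1}-2^{u-1}]$ code, so its excess is $0$.

\begin{theorem}\label{thm:macdonald}
Let $1\leq u\leq m/2-1$ and $n=2^m-2^u$. If the Gray image of a $\ZF$-linear code is an $(n,2^m,d)$ code, then
\[
 n-2d\geq 2^{(u-1)/242}-2.
\]
\end{theorem}

For $u=\lfloor m/4\rfloor$ and large $m$, the loss in minimum distance is thus at least a fixed power of $n$.

We know of no earlier upper bound on the size of BTL $\ZF$-codes beyond the bounds for arbitrary codes. The $\ZF$-linear Hadamard codes, which have excess $0$, are classified in \cite{Krotov}, and \cite{TS} constructs $\ZF$-codes on or near the Plotkin bound. For $d\leq 2^{m-1}$, Helleseth \cite{Helleseth} determined the binary linear codes meeting the Griesmer bound. Balla \cite{Balla} showed that any binary code of excess $o(n^{1/3})$ has at most $(2+o(1))n$ words. Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ} showed that a graph on $v$ vertices with smallest eigenvalue at least $-v^{1/4-\varepsilon}$ is a union of cliques up to $o(v^2)$ edges. These last two results are too coarse to decide whether a linear code of the same parameters exists, and Example~\ref{ex:hadamard} shows that Theorem~\ref{thm:main} is false for arbitrary binary codes.

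For the proof we show that a large $\ZF$-linear code of small excess differs from one of a few standard codes in only polynomially many coordinates, measured in $s$ (Theorem~\ref{thm:structure}). From this description we build a linear code with the same parameters. The use of entrywise products of positive semidefinite functions is borrowed from the work around \cite{JMTZ}. The passage from a small Fourier norm to additive structure is borrowed from Green and Sanders \cite{GS}. No computer search is needed. The bounds in Theorem~\ref{thm:small} use the tables of linear codes of dimension $5$ and $7$, and their sharpness is taken from \cite{KWZ}.

\section{$\ZF$-linear codes}\label{sec:z4}
Throughout, $C$ is a nonzero subgroup of $\ZF^\ell$. The Lee weight of $c\in C$ is $w(c)=\sum_j(1-\operatorname{Re} i^{c_j})$, and $d$ is the least weight of a nonzero codeword. The Gray map \cite{HKCSS} turns $C$ into a binary code of length $n=2\ell$, size $N=\card C=2^m$ and minimum distance $d$. The excess $s=n-2d$ is even. We call $C$ BTL if no binary linear $[n,m,\geq d]$ code exists. Table~\ref{tbl} sorts the list from \cite{KWZ} by excess.

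\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{The BTL Gray images listed in \cite{KWZ}}
\label{tbl}
\centering
\begin{tabular}{c|l}
\hline
\bfseries excess & \bfseries parameters \\
\hline\hline
$2$ & $(14,2^6,6)$, $(58,2^7,28)$, $(114,2^8,56)$ \\
$4$ & $(16,2^8,6)$, $(60,2^8,28)$, $(372,2^{10},184)$, $(1988,2^{12},992)$ \\
$6$ & $(62,2^{10},28)$ \\
$8$ & $(64,2^{11},28)$, $(64,2^{12},28)$ \\
$10$ & $(62,2^{12},26)$ \\
$n-12$ & $(n,2^n/n^2,6)$ for $n=4^j$, $j\geq 2$ (Preparata) \\
\hline
\end{tabular}
\end{table}

\begin{example}\label{ex:hadamard}
A Hadamard matrix of order $n=20\cdot 2^j$ gives a binary $(n,2n,n/2)$ code. Keep $2^{j+5}$ of its words. By the Griesmer bound \cite{Griesmer}, a linear code of dimension $j+5$ and minimum distance $n/2$ has length at least $n+1$. So there are infinitely many binary BTL codes with $s=0$ and $d\leq 2^{m-1}$. Examples of this kind go back to Levenshtein, see \cite{GMS}.
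\end{example}

Deleting a coordinate that is zero on all of $C$ lowers $s$ and preserves $m$, $d$ and the BTL property. Unless stated otherwise, we therefore assume that \emph{$C$ has no zero coordinate and $d\leq N/2$}.

Let $G$ be the character group of $C$, written additively, with the pairing $\langle z,c\rangle\in\{\pm1,\pm i\}$. The annihilator of a subgroup $H$ of $G$ or of $C$ is $H^\perp$. We put
\[
 \Omega=\{z\in G\mid 2z=0\},\qquad Q=\card\Omega .
\]
Then $\Omega^\perp=2C$. Since $4G=0$, we have $2G\subseteq\Omega$ and $Q^2\geq N$.

For $F:G\to\mathbb R$ let $\hat F(c)=\sum_z F(z)\langle z,c\rangle$. Write $F(X)=\sum_{z\in X}F(z)$ for $X\subseteq G$, and write $\EE$ for averages. The $j$th coordinate defines $z_j\in G\setminus\{0\}$ by $\langle z_j,c\rangle=i^{c_j}$. Let $f(z)$ be the multiplicity of $z$ in the list $z_1,-z_1,\ldots,z_\ell,-z_\ell$. Then $\hat f(c)=n-2w(c)$. With $\delta$ the indicator function of $\{0\}$, we set
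\[
 g=1+s\delta-f .
\]
This function is integer-valued, satisfies $g(-z)=g(z)$, and is \emph{odd on $\Omega$}. Moreover,
\begin{equation}\label{eq:g}
 g(0)=s+1,\qquad g(z)\leq 1\quad(z\neq0),
\end{equation}
\begin{equation}\label{eq:ghat}
 \hat g(0)=N-2d\geq 0,\qquad \hat g(c)=2(w(c)-d)\geq0\quad(c\neq0).
\end{equation}
Hence $s+1=\EE\hat g\geq0$, and $s\geq0$ because $s$ is even.

\section{Preliminaries}

\subsection{Positive semidefinite functions}
A real function $F$ on a finite abelian group is \emph{positive semidefinite} (\emph{psd}) if $\hat F\geq0$. Equivalently, the matrix $(F(x-y))_{x,y}$ is positive semidefinite. Then $\card{F(z)}\leq F(0)$. Products of psd functions and restrictions to subgroups are psd. By (\ref{eq:ghat}), $g$ is psd.

For every $F$, every subgroup $H$ of $G$ and all $z\in G$, $c\in C$, orthogonality of characters gives
\begin{equation}\label{eq:poisson}
 \sum_{h\in H}F(z+h)\langle z+h,c\rangle=\EE_{u\in H^\perp}\hat F(c+u)\overline{\langle z,u\rangle}.
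\end{equation}

\begin{lemma}\label{lem:coset}
Let $H$ be a subgroup of $G$ and $z\in G$. Every character $\xi$ of $H$ satisfies
\[
 \Bigl|\sum_{h\in H}g(z+h)\xi(h)\Bigr|\leq\sum_{h\in H}g(h)\xi(h).
\]
If $\chi$ is a real character of $H$ and $\lambda(x)=\EE_{h\in H}g(x+h)\chi(h)$, then
\[
 \sum_{x\in z+H}(g(x)-\lambda(x))^2\leq\sum_{x\in H}(g(x)-\lambda(x))^2 .
\]
\end{lemma}
\begin{IEEEproof}
Choose $c\in C$ inducing $\xi$ on $H$, and apply the triangle inequality to (\ref{eq:poisson}). For the second claim, square, sum over $\xi\neq\chi$ and use Parseval's identity.
\end{IEEEproof}

\subsection{The Griesmer and Plotkin bounds with signs}
Call a function on an elementary abelian $2$-group \emph{integral} if it is a $\ZZ$-linear combination of characters. Its mean is the coefficient of the trivial character. The next lemma consists of the usual residual and shortening arguments \cite{Griesmer,Plotkin}, applied to multiplicities of either sign.

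\begin{lemma}\label{lem:signed}
Let $\tau\geq0$ be an integer, and let $\rho$ be an integral function on $V$ with $\EE\rho\leq\tau$ and $\rho(v)\geq0$ for all $v\neq0$.
\begin{itemize}
\item[(a)] If $\rho(0)\geq0$, then $\rho(0)$ is a sum of at most $\tau$ powers of two, each at most $\card V$.
\item[(b)] If $\rho(0)<0$, then $\card V\leq 2^{\tau+1}\card{\rho(0)}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) We use induction on $\card V$. Let $\beta=\min\rho\leq\tau$. If $\rho(0)=\beta$, it is a sum of $\beta$ ones. Otherwise choose $u\neq0$ with $\rho(u)=\beta$. The function $\rho'(v)=\frac12(\rho(v)+\rho(v+u))-\beta$ on $V/\langle u\rangle$ is integral and nonnegative, with mean at most $\tau-\beta$. The claim follows from $\rho(0)=2\rho'(0)+\beta$.

(b) The coefficients of $\rho$ add up to $\rho(0)<0$. So if $\EE\rho\geq0$, some nontrivial character has coefficient at most $-1$. Restricting $\rho$ to its kernel lowers the mean by at least $1$. After at most $\tau+1$ such steps we reach a subgroup $V'$ on which the mean is at most $-1$. Then $\rho(0)\leq\sum_{v\in V'}\rho(v)\leq-\card{V'}$.
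\end{IEEEproof}

\subsection{A linear construction}
The following codes are of Solomon--Stiffler type \cite{SS}.

\begin{lemma}\label{lem:construction}
Let $m/2\leq a\leq m$ and $d\geq1$ be integers. Suppose that
\[
 2^m-2d=\epsilon 2^a+2^{u_1}+\cdots+2^{u_j}
\]
with $\epsilon\in\{0,1\}$, $j\leq2^a$ and $0\leq u_1,\ldots,u_j\leq m-a$. Then there is a binary linear $[2d+\epsilon+j-1,m,\geq d]$ code.
\end{lemma}
\begin{IEEEproof}
Let $W$ be an $\FF_2$-subspace of $\FF_{2^a}$ of dimension $m-a$. In $\FF_{2^a}\times W$, the subspace $\FF_{2^a}\times\{0\}$ and the $2^a$ subspaces $\{(\gamma v,v)\mid v\in W\}$, $\gamma\in\FF_{2^a}$, meet pairwise in $0$. Hence there are $\epsilon+j$ subspaces, meeting pairwise in $0$, whose sizes are the summands above. Delete their nonzero vectors from the columns of the simplex code. Each subspace $U$ lowers the length by $\card U-1$ and every weight by at most $\card U/2$.
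\end{IEEEproof}

\subsection{Sumsets}
For a finite nonempty subset $Z$ of an abelian group, let $\mathcal E(Z)$ be the number of solutions of $x_1+x_2=x_3+x_4$ in $Z$. We use the Balog--Szemer\'edi--Gowers theorem in the following form.

\begin{theorem}[{\cite[Th.~1.2]{RS}} with $\varepsilon=1/4$]\label{thm:bsg}
If $K\geq1$ and $\mathcal E(Z)\geq\card Z^3/K$, then there is $Y\subseteq Z$ with $\card Y\geq\frac34K^{-1/2}\card Z$ and $\card{Y-Y}\leq2^{51}K^4\card Y$.
\end{theorem}

By the Pl\"unnecke--Ruzsa inequality \cite[Sec.~6.5]{TV}, $\card{Y-Y}\leq L\card Y$ implies $\card{Y+Y+Y}\leq L^3\card Y$.

\section{The structure of codes of small excess}
Put $t=s+1$ and $T=s+2$. A \emph{model} is a function $b$ on $G$ that is a real character on a subgroup $A\supseteq\Omega$ and is zero outside $A$. It is \emph{trivial} if $b=1$ on $A$. Every model is psd.

\begin{theorem}\label{thm:structure}
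Let $C$ have no zero coordinate, and let $d\leq N/2$ and $N>T^{242}$. Then there is a model $b$ with
\[
 \sum_{z\in G}\card{g(z)-b(z)}\leq T^{242}.
\]
\end{theorem}

The proof takes the next three subsections. The assumption on $N$ gives $Q>100t^5$.

\subsection{The subgroup $\Omega$}
On $\Omega$ the function $g$ is odd, so $v=g^2-1$ is nonnegative there. It is also psd on $\Omega$. Indeed, $g^2$ is psd, and subtracting $1$ changes only the Fourier coefficient of the trivial character, which becomes $v(\Omega)\geq0$. Hence $\sum_{z\in\Omega}g(z)v(z)\geq0$.

If $z\in\Omega\setminus\{0\}$ and $v(z)\neq0$, then $g(z)\leq-3$ by (\ref{eq:g}). It follows that $3v(\Omega\setminus\{0\})\leq t(t^2-1)$, and so
\begin{equation}\label{eq:v}
 v(\Omega)\leq\tfrac13(t^2-1)(t+3)\leq t^3 .
\end{equation}

Write $g=\sum_\xi p_\xi\,\xi$ on $\Omega$, where $\xi$ runs over the characters of $\Omega$. Then $p_\xi\geq0$ and $\sum p_\xi=t$. Every coefficient of $v$ is at most $t^3/Q$ by (\ref{eq:v}). Comparing coefficients in $g^2=1+v$ gives
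\[
 1\leq\sum_\xi p_\xi^2\leq1+t^3/Q,\qquad 2p_\xi p_{\xi'}\leq t^3/Q\quad(\xi\neq\xi').
\]
Let $p_\chi$ be the largest coefficient. Then $1\leq tp_\chi$, so every other coefficient is at most $t^4/(2Q)$. Therefore
\begin{equation}\label{eq:tail}
 \sum_{\xi\neq\chi}p_\xi^2\leq\frac{t^5}{2Q}.
\end{equation}
In particular, $\card{p_\chi-1}<1/10$.

\subsection{The cosets of $\Omega$}
Let $\lambda(x)=\EE_{h\in\Omega}g(x+h)\chi(h)$. This function is psd, being a convolution of two psd functions. It satisfies $\lambda(0)=p_\chi$ and $\lambda(x+h)=\lambda(x)\chi(h)$ for $h\in\Omega$. By Lemma~\ref{lem:coset} and (\ref{eq:tail}), every coset $X$ of $\Omega$ satisfies
\[
 \sum_{x\in X}(g(x)-\lambda(x))^2\leq t^5/2 .
\]
Now $g$ is integer-valued and $\card\lambda$ is constant on $X$. As $Q>100t^5$, every $\lambda(x)$ is within $1/10$ of an integer $b(x)$. We have $b=\chi$ on $\Omega$, and $\card b\leq1$ because $\card\lambda\leq\lambda(0)$.

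Suppose that $b(x)$ and $b(y)$ are nonzero. Evaluate the quadratic form of $\lambda$ at the points $0,x,-y$ with the coefficients $-1,b(x),b(y)$. This gives
\[
 2b(x)b(y)\lambda(x+y)\geq2\card{\lambda(x)}+2\card{\lambda(y)}-3\lambda(0)\geq0.3,
\]
so $b(x+y)=b(x)b(y)$. Thus $b$ is a model.

Put $e=g-b$. Since $b(x)$ is the integer nearest to $\lambda(x)$, we have $\card e\leq2\card{g-\lambda}$. Since $g$ and $b$ are psd, we have $\EE\card{\hat e}\leq g(0)+b(0)$. So for every coset $X$ of $\Omega$,
\begin{equation}\label{eq:e}
 \sum_{x\in X}e(x)^2\leq2T^5,\qquad \EE\card{\hat e}\leq T .
\end{equation}

\subsection{The size of the error}
Let $Z$ be the support of $e$, which we may assume to be nonempty. By (\ref{eq:e}), $\card e\leq T$, and $Z$ has at most $2T^5$ points in each coset of $\Omega$. Parseval's identity and H\"older's inequality give
\[
 \card Z^3\leq\bigl(\EE\card{\hat e}^2\bigr)^3\leq\bigl(\EE\card{\hat e}\bigr)^2\,\EE\card{\hat e}^4\leq T^6\,\mathcal E(Z).
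\]
By Theorem~\ref{thm:bsg}, there is $Y\subseteq Z$ with $\card Y\geq\frac34T^{-3}\card Z$ and $\card{Y+Y+Y}\leq L^3\card Y$, where $L=2^{51}T^{24}$.

Let $Y'$ contain one point of $Y$ from each coset of $\Omega$ that meets $Y$, so that $\card Y\leq2T^5\card{Y'}$. The elements $y+2y'$ with $y,y'\in Y'$ are pairwise distinct. Indeed, $2y'\in\Omega$, so the coset of $y+2y'$ determines $y$. Then $2y'$ determines the coset of $y'$, and hence $y'$. Therefore
\[
 \card{Y'}^2\leq\card{Y+Y+Y}\leq2T^5L^3\card{Y'} .
\]
We get $\card Y\leq4T^{10}L^3$ and $\card Z\leq2^{156}T^{85}$. Finally, $\sum\card e\leq T\card Z\leq2^{156}T^{86}\leq T^{242}$. This proves Theorem~\ref{thm:structure}.

\subsection{The MacDonald parameters}
Let $C$ be as in Theorem~\ref{thm:macdonald}, possibly with zero coordinates, and let $s=n-2d$. The Plotkin bound gives $d\leq nN/(2N-2)\leq N/2$. We claim that $2^u\leq2(s+2)^{242}$.

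This is clear if $N\leq(s+2)^{242}$. Otherwise delete the zero coordinates, which can only lower the excess, and apply Theorem~\ref{thm:structure}. It shows that $\hat g(0)=N-2d=2^u+s$ is within $(s+2)^{242}$ of $\hat b(0)$. Either $\hat b(0)=0$ or $\hat b(0)=\card A\geq2^{m/2}\geq2^{u+1}$. In both cases $2^u\leq s+(s+2)^{242}$. This proves the claim and Theorem~\ref{thm:macdonald}.

\section{Existence of a comparable linear code}
Let $b$ be any model, with support $A$, and let $e=g-b$. The function $e$ satisfies $e(-z)=e(z)$ and is even on $\Omega$. By (\ref{eq:g}),
\begin{equation}\label{eq:kernel}
 e(H)\leq s\quad\text{for every subgroup $H$ on which $b=1$.}
\end{equation}
The group $D=A^\perp$ lies in $2C$, so it is elementary abelian. Choose $c_0\in C$ inducing $b$ on $A$. Then $\hat b$ equals $\card A$ on $c_0+D$ and vanishes elsewhere. In particular, $\hat e\geq0$ outside $c_0+D$.

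\subsection{Negative Fourier coefficients}
The following lemma shows that if $\hat e$ is negative anywhere, then it has a large negative value. It is the source of the factor $2^s$ in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:negative}
Put $\tau=s/2$ if $b$ is trivial and $\tau=s$ otherwise. Then either $\hat e\geq0$ everywhere, or $\min\hat e\leq-2^{-\tau}Q$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\hat e$ takes a negative value. Among the cosets $u_0+B\subseteq c_0+D$ of subgroups $B\subseteq D$ on which $\hat e$ has negative mean, choose one with $\card B$ maximal. The union of two cosets of $B$ inside $c_0+D$ is a coset of a larger subgroup of $D$. Hence $\hat e$ has nonnegative mean on every other coset of $B$ in $C$.

Let $E=\{c\in C\mid2c\in B\}$. As $B\subseteq2C$, doubling maps $E$ onto $B$, with a kernel of size $Q$. So $V=E/B$ is elementary abelian of order $Q$. Moreover, $H=E^\perp$ equals $\{2z\mid z\in B^\perp\}$, which lies in $\Omega$. Using (\ref{eq:poisson}), define $\rho$ on $V$ by
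\[
 \rho(v+B)=\frac12\EE_{u\in B}\hat e(u_0+v+u)=\frac12\sum_{z\in B^\perp}e(z)\langle z,u_0\rangle\langle z,v\rangle .
\]
Then $\rho$ is negative at $0$ and nowhere else.

The characters of $V$ correspond to the cosets of $H$ in $B^\perp$. Each such coset is closed under negation, because $-z=z+2z$. A pair $z\neq-z$ contributes $e(z)\operatorname{Re}\langle z,u_0\rangle\in\ZZ$ to the coefficient of its coset. An element $z=-z$ contributes $\pm e(z)/2\in\ZZ$. So $\rho$ is integral.

On $H$ we have $\langle z,u_0\rangle=b(z)$, and hence $2\EE\rho=\sum_{z\in H}e(z)b(z)$. If $b=1$ on $H$, this is at most $s$ by (\ref{eq:kernel}). Otherwise let $H^+$ be the kernel of $b$ in $H$. Then $e(H)=g(H)\geq0$, and
\[
 2\EE\rho=2e(H^+)-e(H)\leq2s .
\]
In all cases $\EE\rho\leq\tau$. Lemma~\ref{lem:signed}(b) now gives $Q\leq2^{\tau+1}\card{\rho(0)}\leq2^\tau\card{\min\hat e}$.
\end{IEEEproof}

To prove Theorem~\ref{thm:main}, we assume that
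\begin{equation}\label{eq:large}
 N>2^sT^{726}
\end{equation}
and show that $C$ is not BTL. Take $b$ from Theorem~\ref{thm:structure}, so that $\card{\hat e}\leq T^{242}$. Since $Q^2\geq N$, Lemma~\ref{lem:negative} shows that
\begin{equation}\label{eq:positive}
 \hat e\geq0\quad\text{whenever}\quad N>4^\tau T^{484}.
\end{equation}
The restriction of $\hat e$ to $D$ is integral. Its coefficients are the sums $e(X)$ over the cosets $X$ of $A$, and its mean is $e(A)$.

\subsection{The trivial models}
Let $b$ be trivial. Then $\hat e\geq0$ by (\ref{eq:large}) and (\ref{eq:positive}), and $e(A)\leq s$ by (\ref{eq:kernel}). By Lemma~\ref{lem:signed}(a), $\hat e(0)$ is a sum of $j\leq s$ powers of two, each at most $\card D=N/\card A$. Furthermore,
\[
 N-2d=\card A+\hat e(0),\qquad \card A\geq\sqrt N>s .
\]
Lemma~\ref{lem:construction}, with $2^a=\card A$ and $\epsilon=1$, gives a linear code of dimension $m$, minimum distance at least $d$ and length $2d+j\leq n$.

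\subsection{The nontrivial models}
Let $b$ be nontrivial, and put $M=N-2d$. Then $0\leq M=\hat e(0)\leq T^{242}$. We claim that $M$ is a sum of at most $s+1$ powers of two.

If $M<2^{s+1}$, the binary expansion will do. Otherwise $2^s\leq T^{242}$, so (\ref{eq:large}) gives $N>4^sT^{484}$, and $\hat e\geq0$ by (\ref{eq:positive}). The mean of $\hat e$ on $c_0+D$ is $\sum_{z\in A}e(z)b(z)$, so this sum is nonnegative. With $A^+$ the kernel of $b$ in $A$, we get
\[
 e(A)\leq\sum_{z\in A}e(z)(1+b(z))=2e(A^+)\leq2s .
\]
Each coset $X$ of $A$ is closed under negation and $e$ is even on $\Omega$, so $e(X)$ is even. Thus $\hat e/2$ is integral on $D$, with mean at most $s$. The claim follows from Lemma~\ref{lem:signed}(a).

By (\ref{eq:large}), both $M$ and $s+1$ are at most $2^{\lfloor m/2\rfloor}$. Lemma~\ref{lem:construction}, with $a=\lceil m/2\rceil$ and $\epsilon=0$, gives a linear code of dimension $m$, minimum distance at least $d$ and length at most $2d+s=n$.

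\bigskip
In both cases $C$ is not BTL, which proves the inequality of Theorem~\ref{thm:main}. The lower bound on $s$ is trivial for $s\geq m$ and follows by taking logarithms otherwise. For fixed $s$, the numbers $m$, $d$ and $n$ are bounded, so there are only finitely many codes. This completes the proof.

\begin{corollary}\label{cor:griesmer}
If the Gray image of a $\ZF$-linear code is an $(n,2^m,d)$ code with $d\leq2^{m-1}$, then
\[
 n\geq\sum_{j=0}^{m-1}\left\lceil\frac d{2^j}\right\rceil-726\log_2(m+2).
\]
\end{corollary}
\begin{IEEEproof}
If the code is not BTL, the Griesmer bound applies. Otherwise use Theorem~\ref{thm:main} and the fact that the sum is less than $2d+m$.
\end{IEEEproof}

\section{Excess at most $2$ and at most $4$}
We now prove Theorem~\ref{thm:small}. Let $r\in\{2,4\}$ and $q=8r^2\in\{32,128\}$. Assume that
\[
 s\leq r,\qquad d\leq N/4,\qquad N\geq q^2/2 .
\]
The last condition says $m\geq9$ for $r=2$ and $m\geq13$ for $r=4$. We have to show that $C$ is not BTL. Note that $Q\geq q$ and $n\leq N/2+r$.

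\subsection{Table lookup}
By \cite{vanTilborg,Grassl}, every binary linear code of dimension $5$ and length at most $9$ has excess at least $2$. Every binary linear code of dimension $7$ and length at most $34$ has excess at least $3$.

\begin{lemma}\label{lem:table}
If $H$ is a subgroup of $G$ with $\card{H\cap\Omega}\geq q$ and $f(H)\leq q/2+r$, then $f(H)\leq s$.
\end{lemma}
\begin{IEEEproof}
Suppose that $f(H)>s$. There are $\nu=f(H)/2$ indices $j$ with $z_j\in H$. As $\xi$ runs over the $\card{H\cap\Omega}$ real characters of $H$, the words $(\xi(z_j))_{z_j\in H}$ form a binary linear code of length $\nu$, written with signs. For $\xi\neq1$,
\[
 2\sum_{z_j\in H}\xi(z_j)=s-\sum_{h\in H}g(h)\xi(h)\leq s .
\]
So the word of $\xi$ has weight at least $(\nu-s/2)/2>0$. A subcode of dimension $\log_2q$ therefore has excess at most $r/2$ and length at most $q/4+r/2$. This contradicts the tables.
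\end{IEEEproof}

\subsection{A subgroup of index two}
Let $H$ be a subgroup of $\Omega$ of order $q$. By (\ref{eq:poisson}) and (\ref{eq:ghat}), $g(H)\geq\hat g(0)\,q/N\geq q/2$. So $f(H)\leq q/2+s$, and Lemma~\ref{lem:table} gives $f(H)\leq s$. Any $s/2+1\leq3$ elements of $\Omega$ lie in such a subgroup. Hence $f(\Omega)\leq s$.

Let $A\supseteq\Omega$ be a maximal subgroup with $f(A)\leq s$. We have $A\neq G$, because $f(G)=n>s$. Let $X\neq A$ be a coset of $A$, and let $\theta=f(X)/\card A$. Lemma~\ref{lem:coset} with $\chi=1$, together with $f^2\geq f$, gives
\begin{equation}\label{eq:theta}
 \card A\,\theta(1-\theta)\leq\sum_{x\in X}(f(x)-\theta)^2\leq R,\qquad\text{where}\quad R=s^2+\sum_{z\in A}f(z)^2\leq2r^2 .
\end{equation}
The union $A\cup X$ is a subgroup. By maximality and Lemma~\ref{lem:table}, $f(X)>q/2=4r^2$. Now (\ref{eq:theta}) gives $\theta>1/2$.

The number $f(X)$ is even, so $f(X)\geq q/2+2$. If $\card A=q$, then
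\[
 n\geq(N/q-1)(q/2+2)\geq N/2+q/2-2>N/2+r,
\]
a contradiction. Hence $\card A\geq2q$, and (\ref{eq:theta}) gives $\theta(1-\theta)\leq1/8$. So $\theta>5/6$ for every $X$. If $A$ had index at least $4$, we would get $n>\frac56\cdot\frac34N>N/2+r$. Thus $A$ has index $2$.

\subsection{The remaining coset}
Let $b$ be the trivial model on $A$, let $e=g-b$, and let $X=G\setminus A$. Put
\[
 x=e(X)=\card A(1-\theta),\qquad y=e(A)=s-f(A),
\]
so that $0\leq y\leq s$. The two values of $\hat e$ on $A^\perp$ are $x+y=N/2-2d\geq0$ and $y-x$. We claim that $x\leq y$.

Suppose that $x>y$. By (\ref{eq:theta}), $x\theta\leq R$, which means $x\leq R+x^2/\card A$. Since $x\leq\frac65R\leq\frac{12}5r^2$ and $\card A\geq16r^4$, we have $x^2/\card A<1$. So $x\leq R\leq2r^2$. On the other hand, Lemma~\ref{lem:negative} gives $x\geq x-y\geq2^{-r/2}q$. For $r=2$ these bounds read $16\leq x\leq8$, which is impossible.

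For $r=4$ they force $x=R=32$. Then $s=4$, and on $A$ the function $f$ is concentrated in a single point $z_0$ with $f(z_0)=4$. This point has order $2$, because $f(-z_0)=f(z_0)$. For every character $\xi\neq1$ of $A$ with $\xi(z_0)=1$, we have $\sum_{h\in A}g(h)\xi(h)=0$. By Lemma~\ref{lem:coset}, the corresponding Fourier coefficients of $g$ on $X$ vanish as well. So $g(z)+g(z+z_0)$ is constant on $X$, and $x=g(X)$ is a multiple of $\card A/2\geq2048$. This contradiction proves the claim.

It follows that $j=N/4-d=(x+y)/2$ satisfies $0\leq j\leq s$. Puncturing the first order Reed--Muller code $[N/2,m,N/4]$ in $j$ positions gives a linear code of dimension $m$, minimum distance at least $d$ and length $2d+j\leq n$. So $C$ is not BTL.

\bigskip
The Gray images of $\hat{\mathcal K}^*_4$ and $\hat{\mathcal K}^*_6$ have the parameters $(114,2^8,56)$ and $(1988,2^{12},992)$. Both satisfy $d\leq2^{m-2}$, and both are BTL \cite{KWZ}. This completes the proof of Theorem~\ref{thm:small}.

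\bigskip
Our results leave the range $d>2^{m-1}$ open. Appending one coordinate for each nonzero element of $G$ raises both $n$ and the Griesmer sum by $2N-2$. So a single $\ZF$-linear code violating the Griesmer bound would give infinitely many BTL codes of negative excess in that range. In view of Corollary~\ref{cor:griesmer}, we ask: does the Gray image of every $\ZF$-linear code satisfy the Griesmer bound?

\end{document}
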